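\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\calA^{\mathsf{OPT}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rll}{\textsf{RLL}}
\newcommand{\pog}{\textsf{POG}}

\title{Multi-Agent Gaussian Information Gathering Beyond $1-1/e$:
A Log-Linear Learning Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
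This paper shows that $1-1/e$ is not the limit for multi-agent information
gathering with Gaussian models. Each agent selects one scalar measurement, and
the team maximizes the log-determinant information gain. We give a randomized
polynomial-time algorithm with approximation ratio $0.786$, with no assumption
on curvature, correlations, state dimension, or signal-to-noise ratio (SNR).
The algorithm solves a concave program and rounds it by log-linear learning at
unit temperature. The key step is a Poincar\'e inequality for these dynamics.
We also treat unknown, time-varying objectives, where the agents act
simultaneously and communicate with delays. At SNR $\sigma$, the best ratio
attainable efficiently is then exactly $\E\log(1+\sigma N)/\log(1+\sigma)$ with
$N\sim\Poi(1)$, unless $\mathrm{NP}=\mathrm{RP}$. This exceeds $1-1/e$ for
every finite $\sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

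Teams of sensors and robots that track, map, or monitor must decide which agent
measures what. The standard formulation is
\begin{equation}\label{eq:intro}
\max_{a_i\in\calV_i,\ \forall i\in\calN}\ f(\{a_i\}_{i\in\calN}),
\end{equation}
where $\calN$ is the team and $\calV_i$ is the action set of agent $i$. If $f$
is non-decreasing and submodular, Sequential Greedy attains $1/2$~\cite{fnw} and
continuous greedy attains $1-1/e$~\cite{ccpv}. The latter ratio is optimal for
this class~\cite{feige}. For curvature $\kappa$ it becomes
$1-\kappa/e$~\cite{svw}.

One of the main reasons to study this class is a single objective: the
information that linear measurements carry about a Gaussian state, which is a
log-determinant~\cite{sbv,atanasov}. Its curvature tends to $1$ when many
candidate measurements overlap, so the general theory gives only $1-1/e$. Three
lines of work are relevant.

\paragraph{Distributed online coordination}
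Xu and Tzoumas~\cite{xt}, the starting point of this paper, let agents decide
simultaneously from delayed bandit feedback. They obtain $1/(1+\kappa)$ when
every agent eventually hears from every other. Zhang et al.~\cite{zhang} obtain
$1-\kappa/e$ when each agent can evaluate all of its own actions in hindsight.

\paragraph{Determinant maximization}
Suppose each of $n$ agents picks a vector, and the goal is to maximize the Gram
determinant. Nikolov and Singh~\cite{ns} estimate the optimum within $e^{n}$,
using the stable-polynomial method of Gurvits~\cite{gurvits}, but do not
efficiently find such a solution. Efficient algorithms achieve $e^{n}$ under a
cardinality constraint~\cite{nikolov}. Under matroid constraints they achieve
$n^{O(n)}$~\cite{brown} and, recently, $e^{2p}$ in dimension $p$~\cite{e2d}.
After taking logarithms these bounds are additive. They give no ratio when each
measurement contributes little information.

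\paragraph{Log-linear learning}
Here agents take turns resampling their actions, with probabilities exponential
in their marginal gains~\cite{blume,ms}. Near-optimality is normally obtained by
sending the temperature to zero, where convergence can take exponential time.

This leaves the following question: \textit{can a team with a Gaussian model
efficiently guarantee more than $1-1/e$ of the optimal information?}

\textbf{Contributions.} The answer is yes for scalar measurements.

\setcounter{paragraph}{0}
\paragraph{Approximation performance}
For a known objective, the ratio $0.786$ is attainable in randomized polynomial
time on every instance (Theorem~\ref{th:main}). To my knowledge, no constant
above $1-1/e\approx0.632$ was known. For unknown, time-varying objectives, we
determine the optimal ratio as a function of the SNR. It is attained with
simultaneous decisions under delays (Theorem~\ref{th:online}).

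\paragraph{Convergence time}
Log-linear learning at unit temperature mixes in time polynomial in the team
size and the SNR, however strongly the measurements interact
(Theorem~\ref{th:mix}). A rescaling procedure reduces the dependence on the SNR
to polylogarithmic (Proposition~\ref{prop:scale}).

Several ingredients are borrowed. The relaxation is a variant of that
of~\cite{ns}, and Lemma~\ref{lem:gurvits} follows Gurvits's
induction~\cite{gurvits}. The rescaling is in the spirit of the hole weights
of~\cite{jsv} and the activity bounds of~\cite{kk}. The online algorithm adapts
convex rounding~\cite{dry}, and its optimality rests on the hardness result
of~\cite{bff}. The agent-by-agent construction in Theorem~\ref{th:mix} was
prompted by my imprecise recollection of a transport argument for counting
common bases of two matroids, for which I cannot give a reference. I claim no
priority for the existence of a sampler as such.

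\section{Gaussian Information Gathering}\label{sec:problem}

The notation is as follows:
\begin{itemize}
\item $\calN=\{1,\dots,n\}$. The sets $\calV_i$ are disjoint, with at most $m$
elements each.
\item A \emph{profile} $\calA=\{a_i\}_{i\in\calN}$ has one action per agent.
\item $f(a\,|\,\calA)$ is the gain from adding $a$ to $\calA$.
\item A \emph{mixed strategy} $x$ assigns probabilities $(x_a)_{a\in\calV_i}$ to
each agent. Under $\E_x$ the agents draw independently, and
$x(\calA)=\prod_ix_{a_i}$.
\item Logarithms are natural.
\end{itemize}

\begin{definition}[Gaussian Information Gain]
Given a vector $v_a\in\mathbb{R}^p$ for each action $a$, let
\begin{equation}\label{eq:f}
f(\calA)\triangleq\log\det\Big(I+\sum_{a\in\calA}v_av_a^\top\Big).
\end{equation}
The \emph{SNR} is $\sigma\triangleq\max_a\|v_a\|^2$.
\end{definition}

The value $f(\calA)$ is twice the mutual information between a standard Gaussian
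state $\theta$ and the measurements $v_a^\top\theta+w_a$, $a\in\calA$, with
independent standard Gaussian noises $w_a$. Other priors and noise variances
reduce to this case by whitening. We also apply~\eqref{eq:f} to multisets, on
which it remains non-decreasing and submodular.

\begin{problem}[Known Objective]\label{pr:static}
Given rational vectors $v_a$, solve~\eqref{eq:intro} for the
objective~\eqref{eq:f}.
\end{problem}

\begin{problem}[Unknown Objectives under Delays]\label{pr:online}
At each $t=1,\dots,T$, the agents simultaneously choose a profile $\calA_t$ and
receive
\[
f_t(\calA_t)=\sum_\ell w_{t,\ell}\,f_{t,\ell}(\calA_t).
\]
Here $\ell$ indexes targets, $w_{t,\ell}\ge0$, and each $f_{t,\ell}$ has the
form~\eqref{eq:f} with SNR at most $\sigma$. Also, $f_t(\{a\})\le B$ for all $a$.
The sequence is fixed in advance and unknown. After acting, each agent learns
the weights and the time-$t$ vectors of its own actions. A message sent at time
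$t$ reaches all agents by the end of time $t+d$. The goal is to maximize
$\sum_tf_t(\calA_t)$.
\end{problem}

In both problems, $\opt$ denotes a best fixed profile. The feedback in
Problem~\ref{pr:online} is stronger than the bandit feedback of~\cite{xt},
because it covers an agent's unselected actions.

\section{The Algorithms \rll{} and \pog}\label{sec:alg}

We first introduce a relaxation and the dynamics that round it, and then the two
algorithms.

\subsection{A Concave Relaxation}

For a mixed strategy $x$, let $Q_i\triangleq\sum_{a\in\calV_i}x_av_av_a^\top$.
Let $c(z)\triangleq z-1-\log z$, and define
\begin{equation}\label{eq:R}
R(x)\triangleq\min_{z}\Big[\log\det\Big(I+\sum_iz_iQ_i\Big)+\sum_ic(z_i)\Big],
\end{equation}
where $z$ ranges over $[1/(1+\sigma),1]^n$. The variable $z_i$ discounts an
agent whose fractional choice measures more directions than one action could.

As a minimum of concave functions, $R$ is concave. The bracket is convex in
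$(\log z_i)_i$, because the determinant is a polynomial in $z$ with non-negative
coefficients. Hence the ellipsoid method~\cite{gls} evaluates and maximizes $R$
to any additive accuracy $\epsilon$ in time polynomial in the input size and
$\log(1/\epsilon)$.

\subsection{Log-Linear Learning}

Fix a mixed strategy $x$ with positive entries. For a matrix $D\succeq I$ and a
vector $y\in[1,\infty)^n$, define
\begin{align*}
W_{D,y}(\calA)&\triangleq\Big(\prod_iy_i\Big)
 \det\Big(D+\sum_iv_{a_i}v_{a_i}^\top/y_i\Big),\\
Z(D,y)&\triangleq\E_xW_{D,y}(\calA),\\
\mu_{D,y}(\calA)&\triangleq x(\calA)\,W_{D,y}(\calA)/Z(D,y).
\end{align*}
When $D=I$ and $y=\mathbf{1}$ we write $W$, $Z$, and $\mu$. Thus $W=e^f$.

One step of log-linear learning picks an agent $i$ uniformly and redraws its
action from $\mu_{D,y}$, given the other actions. Writing
\[
M_i\triangleq D+\sum_{j\ne i}v_{a_j}v_{a_j}^\top/y_j,
\]
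the agent picks $a$ with probability proportional to
$x_a(y_i+v_a^\top M_i^{-1}v_a)$. For $\mu$, this weight is
$x_a\exp f(a\,|\,\{a_j\}_{j\ne i})$.

\subsection{Relaxation and Log-Linear Learning (\rll)}

\begin{algorithm}[t]
\caption{\rll{} for Problem~\ref{pr:static}}\label{alg:rll}
\KwIn{Vectors $v_a$ and parameters $\epsilon,\delta\in(0,1/2]$.}
find $\hat x$ with $R(\hat x)\ge\max R-\epsilon$\;
$x_a\gets(1-\frac\epsilon n)\hat x_a+\frac{\epsilon}{n|\calV_i|}$ for all
 $i$ and $a\in\calV_i$\;
$D\gets I$, \ $y\gets(1+\sigma)\mathbf{1}$, \ $\beta\gets1/(100n)$\;
\While{an estimate of $q$, accurate to $0.1$, is below $1/2$}{
 $D\gets(I+D)/2$, \ $y\gets(\mathbf{1}+y)/2$\;
 \For{$i=1,\dots,n$}{
  estimate $\pi_i$ to accuracy $\beta$\;
  \eIf{the estimate is at most $2\beta$}
   {$y_i\gets4y_i$\;}
   {$D\gets D+\beta^2Q_i/y_i$\;}
 }
}
\Return the profile with the largest $f$ among
 $\lceil\frac4\epsilon\log\frac2\delta\rceil$ samples from $\mu_{D,y}$\;
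\end{algorithm}

Ideally we would maximize $R$ and sample from $\mu$. At very high SNR, however,
the dynamics for $\mu$ are slow. Algorithm~\ref{alg:rll} therefore adds
fictitious prior information $D$ and fictitious noise $y$, and tunes them until
$\mu_{D,y}$ is at least a constant multiple of $\mu$. It uses two means of
$[0,1]$-valued variables:
\begin{align*}
q&\triangleq\E_{\mu_{D,y}}[W/W_{D,y}]=Z/Z(D,y),\\
\pi_i&\triangleq\E_{\mu_{D,y}}\big[y_i/(y_i+v_{a_i}^\top M_i^{-1}v_{a_i})\big].
\end{align*}
All samples come from independent runs of log-linear learning for the current
$(D,y)$.

\subsection{Poisson Online Greedy (\pog)}

For Problem~\ref{pr:online}, each agent $i$ keeps $d+1$ copies of exponential
weights over $\calV_i$ and uses them cyclically, as in~\cite{wo}. At time $t$,
it does the following:
\begin{itemize}
\item Read probabilities $(x_{a,t})_{a\in\calV_i}$ from the current copy, and
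execute an action drawn from them.
\item Draw a fresh multiset containing $\Poi(x_{a,t})$ copies of each
$a\in\calV_i$, independently, and broadcast its time-$t$ vectors. On average
this is one action.
\item By the end of time $t+d$, form the union $\calY_t$ of all agents' time-$t$
multisets. Update the copy used at time $t$ with the rewards
$f_t(a\,|\,\calY_t)$, $a\in\calV_i$.
\end{itemize}

\section{Approximation Guarantees}\label{sec:bound}

The proofs for this section are in the appendices.

\begin{theorem}[Known Objective]\label{th:main}
In time polynomial in the input size, $1/\epsilon$, and $\log(1/\delta)$, \rll{}
returns a profile $\calA$ that, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:main}
f(\calA)\ge\max\{0.7861f(\opt),\,f(\opt)-n\}-5\epsilon.
\end{equation}
Moreover, Problem~\ref{pr:static} has a randomized polynomial-time
$0.786$-approximation algorithm.
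\end{theorem}

\begin{remark}[Determinant Maximization]
The second bound in~\eqref{eq:main} makes the factor $e^n$ of~\cite{ns}
constructive when one vector is chosen per part. Assume integer vectors and a
nonzero optimal Gram determinant, which is then at least $1$. For any Gram
matrix $K$ of a profile and any $\lambda\ge1$,
\[
0\le\lambda^{-2n}\det(I+\lambda^2K)-\det K\le\lambda^{-2}(1+\sigma)^n.
\]
An integer $\lambda$ with polynomially many bits makes the right side at most
$\epsilon e^{-n}$. Running \rll{} on the vectors $\lambda v_a$ then gives at
least $(1-6\epsilon)e^{-n}$ times the optimal Gram determinant.
\end{remark}

For the online problem, define
\[
\alpha(\sigma)\triangleq\frac{\E\log(1+\sigma N)}{\log(1+\sigma)},
\qquad N\sim\Poi(1).
\]

\begin{theorem}[Unknown Objectives]\label{th:online}
\pog{} guarantees
\begin{align}
\E\sum_{t=1}^Tf_t(\calA_t)\ge{}&\alpha(\sigma)\sum_{t=1}^Tf_t(\opt)\nonumber\\
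&-nB\sqrt{(d+1)\,T\log(m)/2}.\label{eq:online}
\end{align}
Conversely, fix $\epsilon,\gamma>0$ and a rational $\sqrt\sigma>0$. Unless
$\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm attains the ratio
$\alpha(\sigma)+\epsilon$ with an additive error of $BT^{1-\gamma}$ times a
polynomial in the size of one objective. This holds even for centralized
algorithms without delays.
\end{theorem}

Two consequences follow:
\begin{itemize}
\item \emph{Effect of noise.} We have $\alpha(\sigma)>1-1/e$ for every finite
$\sigma$. For example, $\alpha(1)\approx0.827$, $\alpha(10)\approx0.719$, and
$\alpha(100)\approx0.680$. Delays affect only the additive term.
\item \emph{Need for a rank restriction.} The hard instances are static. Stacking
their targets gives one Gaussian state with vector measurements. Since
$\alpha(\sigma)\to1-1/e$ as $\sigma\to\infty$, Theorem~\ref{th:main} cannot
extend to measurements of unbounded dimension, unless $\mathrm{NP}=\mathrm{RP}$.
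\end{itemize}

\section{Runtime Analysis}\label{sec:runtime}

We now bound the convergence time of log-linear learning, using this notation:
\begin{itemize}
\item $G(\calA)$ is the $n\times n$ matrix $I+(v_{a_i}^\top v_{a_j})_{i,j}$, so
that $W=\det G$.
\item $\Lambda\le1+n\sigma$ is the largest eigenvalue of $G$ over all profiles.
\item $x_{\min}\triangleq\min_ax_a$.
\item For a function $F$ of the profile, $F_i\triangleq\E_\mu[F\mid a_j,\ j\ne i]$.
\end{itemize}

\begin{theorem}[Convergence Time]\label{th:mix}
For every $x$ with positive entries and every $F$,
\begin{equation}\label{eq:poincare}
\Var_\mu F\le\Lambda\sum_i\E_\mu(F-F_i)^2.
\end{equation}
Hence, from any initial profile, log-linear learning is within total variation
distance $\eta$ of $\mu$ after
$\lceil n\Lambda\,[\,n\log(\Lambda/x_{\min})+\log(1/\eta)\,]\rceil$ steps.
\end{theorem}

\begin{proof}
Let $\Gamma=G^{-1}$. Let $W_i$ be the principal minor of $G$ without index $i$,
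and $W_{ij}$ the one without $i$ and $j$. Cramer's rule and Jacobi's identity give
\begin{equation}\label{eq:jacobi}
W\Gamma_{ii}=W_i,\qquad W(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)=W_{ij}
\end{equation}
for $i\ne j$. The minor $W_i$ does not depend on $a_i$, and $W_{ij}$ depends on
neither $a_i$ nor $a_j$.

Let $\mathcal{H}$ be the space of tuples $h=(h_1,\dots,h_n)$ in which $h_i$ is a
function of $a_1,\dots,a_i$ with $\sum_{a_i}x_{a_i}h_i=0$. Its dimension is
\begin{equation}\label{eq:dim}
\sum_i(|\calV_i|-1)\prod_{j<i}|\calV_j|=\prod_i|\calV_i|-1.
\end{equation}
Define the linear map $Lh\triangleq\sum_ih_i\Gamma_{ii}$. If $U$ does not depend
on $a_i$, then averaging over $a_i$ gives
\begin{equation}\label{eq:orth}
\E_\mu[h_i\Gamma_{ii}U]=Z^{-1}\E_x[h_iW_iU]=0.
\end{equation}
In particular, $\E_\mu Lh=0$.

For $i<j$, neither $h_i$ nor $W_{ij}$ depends on $a_j$, so
$\E_x[h_ih_jW_{ij}]=0$. By~\eqref{eq:jacobi},
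\begin{equation}\label{eq:iso}
\E_\mu(Lh)^2=\E_\mu\sum_{i,j}h_ih_j\Gamma_{ij}^2
\ge\frac1\Lambda\,\E_\mu\sum_ih_i^2\Gamma_{ii}.
\end{equation}
The inequality holds because the entrywise product of the positive semidefinite
matrices $\Gamma-I/\Lambda$ and $\Gamma$ is positive semidefinite.

By~\eqref{eq:iso}, $L$ is injective. By~\eqref{eq:dim}, it therefore maps
$\mathcal{H}$ onto the functions with zero $\mu$-mean. Choose $h$ with
$Lh=F-\E_\mu F$. Then
\begin{align*}
\Var_\mu F&=\E_\mu[F\,Lh]=\sum_i\E_\mu[h_i\Gamma_{ii}(F-F_i)]\\
&\le(\Lambda\Var_\mu F)^{1/2}\Big(\sum_i\E_\mu(F-F_i)^2\Big)^{1/2}.
\end{align*}
The second equality is~\eqref{eq:orth}. The inequality uses Cauchy--Schwarz,
\eqref{eq:iso}, and $\Gamma_{ii}\le1$. This proves~\eqref{eq:poincare}.

The transition operator $F\mapsto\frac1n\sum_iF_i$ is an average of orthogonal
projections in $L^2(\mu)$. Its eigenvalues are thus non-negative, and its
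spectral gap is at least $1/(n\Lambda)$ by~\eqref{eq:poincare}. Since
$1\le W\le\Lambda^n$, we have $\min\mu\ge(x_{\min}/\Lambda)^n$. The claim follows
from the standard bound $e^{-k\cdot\mathrm{gap}}/\min\mu$ on the distance after
$k$ steps~\cite{lp}.
\end{proof}

\begin{proposition}[Arbitrary SNR]\label{prop:scale}
Suppose that all estimates in \rll{} meet their stated accuracy. Then:
\begin{enumerate}
\item The while loop has $O(1+n\log(1+\sigma))$ iterations.
\item Throughout, $v_a^\top D^{-1}v_a/y_i\le4p/(\beta^2x_{\min})$ for all $i$
and $a\in\calV_i$.
\item At termination, $\mu_{D,y}\ge0.4\,\mu$ pointwise.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scale}. The measure $\mu_{D,y}$ is $\mu$ for
the vectors $D^{-1/2}v_a/\sqrt{y_i}$. Part~2 bounds their SNR by a polynomial in
$n$, $m$, $p$, and $1/\epsilon$. By Theorem~\ref{th:mix}, every sample that
\rll{} needs takes polynomially many steps.

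\begin{remark}[Communication]
A step of log-linear learning involves one agent and one broadcast action. With
a shared random schedule, a delay $d$ slows the dynamics by a factor of at most
$d+1$. The concave program in \rll{} is solved centrally, whereas \pog{} is fully
distributed.
\end{remark}

\section{Conclusion}

Gaussian information gathering with scalar measurements admits better guarantees
than general submodular maximization. For a known objective, rounding a concave
program by log-linear learning achieves $0.786$ on every instance. For
time-varying objectives, the threshold is $\alpha(\sigma)$, and neither
simultaneous decisions nor delays lower it.

\textbf{Future work.} I do not know whether $0.786$ is close to optimal, or
whether it extends to other matroid constraints. It also remains open whether
$\alpha(\sigma)$ is attainable with the bandit feedback of~\cite{xt}.

\appendices

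\section{Analysis of the Relaxation}

A real polynomial is \emph{stable} if it has no zero at which all variables have
positive imaginary part. We use three standard facts (see~\cite{mss}):
\begin{itemize}
\item $\det(D+\sum_jz_jQ_j)$ is stable if $D\succ0$ and all $Q_j\succeq0$.
\item The operator $1+\lambda\partial_{z_j}$ preserves stability for real
$\lambda$.
\item Setting a variable to $0$ preserves stability, unless the result is
identically zero.
\end{itemize}
We also use the matrix determinant lemma. It shows that for $M\succ0$ and a
finitely supported random vector $u$,
\begin{equation}\label{eq:rankone}
\E\det(M+uu^\top)=(1+\partial_z)\det(M+z\,\E uu^\top)\big|_{z=0}.
\end{equation}

\begin{lemma}\label{lem:roots}
Let $D\succ0$ and $Q\succeq0$, and let the $u_j$ be finitely many independent,
finitely supported random vectors. Put
\[
g(t)=\E\det\Big(D+tQ+\sum_ju_ju_j^\top\Big),\qquad s=\frac{g'(0)}{g(0)}.
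\]
Then $g(t)\le g(0)e^{st}$ and $g'(t)\le s\,g(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rankone}, $g$ is obtained from
$\det(D+tQ+\sum_jz_j\E u_ju_j^\top)$ by applying each $1+\partial_{z_j}$ and
setting $z=0$. So $g$ is stable, hence real-rooted. It is positive on
$[0,\infty)$. Therefore $g(t)=g(0)\prod_k(1+r_kt)$ with $r_k\ge0$ and
$\sum_kr_k=s$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:gurvits}
For every mixed strategy $x$, $\log\E_xW\ge R(x)$.
\end{lemma}

\begin{proof}
For $0\le i\le n$, let
\[
H_i=\E_x\det\Big(I+\sum_{j\le i}v_{a_j}v_{a_j}^\top+\sum_{j>i}z_jQ_j\Big).
\]
We choose $z_n,\dots,z_1$ in this order. With $z_{i+1},\dots,z_n$ fixed, regard
$H_{i-1}$ as a function $g$ of $z_i$, and let $s=g'(0)/g(0)$. Then
$H_i=g(0)(1+s)$ by~\eqref{eq:rankone}. Also $0\le s\le\sigma$, because $s$ is a
weighted average of values $\tr(Q_iM^{-1})$ with $M\succeq I$.

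Take $z_i=1/(1+s)$, which is feasible in~\eqref{eq:R}. Lemma~\ref{lem:roots}
gives
\[
H_{i-1}\,e^{c(z_i)}\le g(0)\,e^{sz_i+z_i-1}(1+s)=H_i.
\]
Thus $\log\E_xW=\log H_n\ge\log H_0+\sum_ic(z_i)\ge R(x)$.
\end{proof}

\begin{lemma}\label{lem:value}
$\max R\ge\max\{0.7861f(\opt),\,f(\opt)-n\}$.
\end{lemma}

\begin{proof}
Let $o_1,\dots,o_n$ be the vectors of $\opt$, and let
\begin{equation}\label{eq:pivots}
s_i=o_i^\top\Big(I+\sum_{j<i}o_jo_j^\top\Big)^{-1}o_i.
\end{equation}
Adding one vector at a time gives $f(\opt)=\sum_i\log(1+s_i)$. Multiplying each
$o_jo_j^\top$ by $z_j\le1$ can only increase the inverse in~\eqref{eq:pivots}.
Hence
\[
\log\det\Big(I+\sum_iz_io_io_i^\top\Big)\ge\sum_i\log(1+z_is_i).
\]
Evaluating $R$ at $\opt$ now yields $\max R\ge\sum_i\psi(s_i)$, where
\[
\psi(s)\triangleq\min_{0<z\le1}\,[\log(1+zs)+c(z)].
\]
It remains to compare $\psi(s)$ with $\log(1+s)$. Since $(1+zs)/z\ge1+s$, we have
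$\psi(s)\ge\log(1+s)-1$. This gives the additive bound.

For the ratio, the minimizer is the unique $z\in(0,1]$ with $sz^2+z=1$. At this
$z$ we have $1+zs=1/z$ and $1+s=(1-z+z^2)/z^2$. With $\rho=0.7861$, the
difference $\psi(s)-\rho\log(1+s)$ therefore equals
\[
u(z)=z-1-2(1-\rho)\log z-\rho\log(1-z+z^2).
\]
Differentiating gives
\[
u'(z)=\frac{(2-z)\,[\,z(1-z)-(1-\rho)\,]}{z(1-z+z^2)}.
\]
Since $1-\rho=0.31\cdot0.69$, the function $u$ decreases on $(0,0.31]$,
increases on $[0.31,0.69]$, and decreases on $[0.69,1]$. Finally, $u(1)=0$ and
\[
u(0.31)>-0.69+0.4278\cdot1.1711+0.7861\cdot0.2406>0.
\]
So $u\ge0$ on $(0,1]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:scale}}\label{app:scale}

All updates keep $D\succeq I$ and $y\ge\mathbf{1}$. For a fixed profile, consider
\[
w(\theta)=W_{I+\theta(D-I),\ \mathbf{1}+\theta(y-\mathbf{1})}.
\]
Write $D-I$ as a sum of rank-one positive semidefinite matrices. By
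Cauchy--Binet, the determinant in $w(\theta)$ is a polynomial with non-negative
coefficients in $\theta$ and the reciprocals $1/(1+\theta(y_i-1))$. It has degree
at most one in each reciprocal, so the prefactor clears them. Thus $w$ is a
polynomial in $\theta$ with non-negative coefficients, and
\begin{equation}\label{eq:convex}
W\le W_{D,y},\qquad
Z\Big(\frac{I+D}2,\frac{\mathbf{1}+y}2\Big)\le\frac{Z+Z(D,y)}2.
\end{equation}

\emph{Part 3.} At termination $q\ge0.4$. By~\eqref{eq:convex},
$\mu_{D,y}\ge q\mu$.

\emph{Part 2.} Let $S_i=\tr(Q_iD^{-1})/y_i$ and $C=p/\beta^2$. We claim that
$S_i\le C$ for all $i$ at the start of each iteration. Initially $S_i\le1$. The
halving step multiplies each $S_i$ by at most $4$.

The update for agent $i$ restores $S_i\le C$. This is clear if $y_i$ is
quadrupled. Otherwise, with $Q=Q_i/y_i$, the new value is
\[
\tr\big(Q(D+\beta^2Q)^{-1}\big)\le p/\beta^2.
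\]
Neither update increases any other $S_j$, so the claim holds. In particular,
$S_i\le4C$ at all times. Part~2 follows from
$x_a\,v_a^\top D^{-1}v_a/y_i\le S_i$.

\emph{Part 1.} When an iteration begins, $q\le0.6$. By~\eqref{eq:convex}, the
halving step multiplies $Z(D,y)$ by at most $0.8$.

Now consider the update for agent $i$. Put
\[
g(t)=\Big(\prod_{j\ne i}y_j\Big)\E_x\det(M_i+tQ_i/y_i),
\qquad s=\frac{g'(0)}{g(0)}.
\]
By~\eqref{eq:rankone},
\[
Z(D+tQ_i/y_i,\,y)=y_i\,(g(t)+g'(t)).
\]
The matrix determinant lemma also gives
\[
\pi_i=\frac{y_i\,g(0)}{Z(D,y)}=\frac1{1+s}.
\]
There are two cases.
\begin{itemize}
\item If $y_i$ is quadrupled, then $\pi_i\le3\beta$. Neither $g(0)$ nor
$y_ig'(0)$ depends on $y_i$. So $Z(D,y)$ is multiplied by
$1+3\pi_i\le e^{9\beta}$.
\item Otherwise $\pi_i\ge\beta$, so $s\le1/\beta$. Lemma~\ref{lem:roots} gives
$g(t)+g'(t)\le g(0)(1+s)e^{st}$. With $t=\beta^2$, the value $Z(D,y)$ is
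multiplied by at most $e^{\beta}$.
\end{itemize}
One iteration therefore multiplies $Z(D,y)$ by at most $0.8\,e^{0.09}<0.9$.
Initially $Z(D,y)\le(1+2\sigma)^n$, by Hadamard's inequality. At all times
$Z(D,y)\ge Z\ge1$. Part~1 follows. \qed

\section{Proof of Theorem~\ref{th:main}}

\emph{Running time.} We have $x_{\min}\ge\epsilon/(nm)$. By
Proposition~\ref{prop:scale} and Theorem~\ref{th:mix}, \rll{} makes polynomially
many estimates. Each sample takes polynomially many steps, for any
inverse-polynomial error in total variation. By Hoeffding's inequality and a
union bound, polynomially many samples make all estimates accurate with
probability at least $1-\delta/2$. If the loop exceeds its iteration bound, we
stop with an arbitrary profile.

Each update adds $O(1)$ bits to $y_i$. The matrix $D-I$ is a sum of polynomially
many terms $2^{-k}\beta^2Q_i/y_i$, taken at past values of $y_i$. So all numbers
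have polynomial size.

\emph{Value.} By the choice of $x$ and Lemma~\ref{lem:gurvits},
\[
Z\ge(1-\epsilon/n)^n\,\E_{\hat x}W\ge(1-\epsilon)\,e^{\max R-\epsilon}.
\]
Moreover,
\[
\mu\big(W<(1-\epsilon)Z\big)
=Z^{-1}\E_x\big[W\,\mathbf{1}_{W<(1-\epsilon)Z}\big]\le1-\epsilon.
\]
Take the final samples with error at most $0.1\epsilon$ in total variation.
Since $\mu_{D,y}\ge0.4\mu$, each has $W\ge(1-\epsilon)Z$ with probability at
least $0.3\epsilon$. So at least one does, except with probability $\delta/2$.
In that case
\[
f(\calA)\ge\max R-\epsilon+2\log(1-\epsilon)\ge\max R-5\epsilon.
\]
Lemma~\ref{lem:value} gives~\eqref{eq:main}.

\emph{Removing the additive error.} Run \rll{} with $\epsilon=8\cdot10^{-6}$. If
$f(\opt)\ge0.4$, then~\eqref{eq:main} gives the ratio $0.786$.

If $f(\opt)<0.4$, let each agent choose its longest vector, and let $\tau$ be the
sum of their squared norms. For $X\succeq0$,
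\[
\log(1+\tr X)\le\log\det(I+X)\le\tr X.
\]
Hence $\tau\ge f(\opt)$, and this profile has value at least
$\log(1+f(\opt))\ge0.8f(\opt)$. We return the better of the two profiles. \qed

\section{Proof of Theorem~\ref{th:online}}

For $x\ge0$, let $\calY$ contain $\Poi(x_a)$ copies of each action $a$,
independently. Define $P_t(x)\triangleq\E f_t(\calY)$, and let $x^\star$ be the
indicator vector of $\opt$. We prove three properties of $P_t$. By linearity, it
suffices to treat one function $f$ of the form~\eqref{eq:f}, and we drop the
index $t$.

\emph{(i) $P$ is concave.} Differentiating the Poisson probabilities gives
$\partial_aP=\E f(a\,|\,\calY)$. Let
\[
M=I+\sum_{b\in\calY}v_bv_b^\top,\qquad
u_a=\frac{M^{-1/2}v_a}{\sqrt{1+v_a^\top M^{-1}v_a}}.
\]
Differentiating again and expanding a $2\times2$ determinant gives, also for
$a=b$,
\[
\partial_a\partial_bP=\E\log\big(1-(u_a^\top u_b)^2\big)
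=-\E\sum_{k\ge1}\frac{(u_a^\top u_b)^{2k}}{k}.
\]
Entrywise powers of a Gram matrix are positive semidefinite. So the Hessian is
negative semidefinite.

\emph{(ii) $\E_xf(\calA)\ge P(x)$ for every mixed strategy $x$.} Agent $i$'s part
of $\calY$ consists of $\Poi(1)$ independent draws from its distribution. Fix the
other agents' parts. By submodularity, the gain of these draws is at most the sum
of their separate gains. That sum has the same expectation as the gain of one
draw. The claim follows by replacing the agents' parts one at a time.

\emph{(iii) $P(x^\star)\ge\alpha(\sigma)f(\opt)$.} Let the $N_i$ be independent
$\Poi(1)$ variables, and use the notation of~\eqref{eq:pivots}. Then
\[
P(x^\star)=\sum_i\E\log\big(1+N_i\,o_i^\top K_i^{-1}o_i\big),
\]
where $K_i=I+\sum_{j<i}N_jo_jo_j^\top$.

For $o\ne0$, the quantity
$1/(o^\top K^{-1}o)=\min\{w^\top Kw:w^\top o=1\}$ is concave in $K$. The map
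$r\mapsto\log(1+k/r)$ is convex and non-increasing for $k\ge0$. So each summand is
convex in $K_i$, and Jensen's inequality gives
\[
P(x^\star)\ge\sum_i\E\log(1+N_is_i).
\]
For each integer $k\ge0$, the map $r\mapsto\log(1+k(e^r-1))$ is concave and
vanishes at $0$. Hence $\alpha$ is non-increasing. Since $s_i\le\sigma$, the last
sum is at least $\alpha(\sigma)\sum_i\log(1+s_i)$, which proves~(iii).

\emph{Regret.} Each copy of exponential weights is updated before it is used
again, and its rewards lie in $[0,B]$. Tuned for its number $T_k$ of rounds, it
has regret at most $B\sqrt{T_k\log(m)/2}$ on every reward
sequence~\cite[Theorem~2.2]{cbl}. Summing over copies and agents gives at most
the additive term in~\eqref{eq:online}.

Given the past, the rewards for time $t$ have mean $\nabla P_t(x_t)$. By
(i)--(iii),
\begin{align*}
\alpha(\sigma)f_t(\opt)-\E f_t(\calA_t)
&\le\E[P_t(x^\star)-P_t(x_t)]\\
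&\le\E\langle\nabla P_t(x_t),x^\star-x_t\rangle.
\end{align*}
Summing over $t$ proves~\eqref{eq:online}.

\emph{Optimality.} In $\varphi$-resource allocation, each agent selects one set
of resources from its own list. The value is $\sum_\ell w_\ell\,\varphi(k_\ell)$,
where $k_\ell$ is the number of selected sets that contain resource $\ell$. Let
$\varphi$ be non-decreasing and concave, with $\varphi(0)=0$, $\varphi(1)=1$, and
$\varphi(k)=o(k)$. Barman, Fawzi, and Ferm\'e~\cite{bff} prove that it is NP-hard
to achieve any constant ratio above
\[
\inf_{k\in\{1,2,\dots\}}\E\varphi(\Poi(k))/\varphi(k).
\]

Take $\varphi(k)=\log(1+\sigma k)/\log(1+\sigma)$. The term $k=1$ shows that the
infimum is at most $\alpha(\sigma)$. Make each resource a one-dimensional target.
An action has coefficient $\sqrt\sigma$ on the resources in its set, and $0$ on
the others. Up to a constant factor, this turns the instance into an objective
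$f$ of Problem~\ref{pr:online}, with $B=\max_af(\{a\})\le f(\opt)$.

Run the hypothesized algorithm with $f_t=f$ for all $t$. For polynomially large
$T$, its best profile has expected value at least
$(\alpha(\sigma)+\epsilon/2)f(\opt)$. That profile therefore has ratio at least
$\alpha(\sigma)+\epsilon/4$ with probability at least $\epsilon/4$. Repetition
gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence
$\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
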